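\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\sosle}{\le_{\mathrm{sos}}}
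\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator*{\Var}{\mathbf{Var}}
\allowdisplaybreaks

\title{List-Size Lower Bounds for List-Decodable Sparse Mean Estimation\\ via Minors and Quadratic Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy a long list can buy in list-decodable sparse mean estimation. An $\alpha$-fraction of the input points in $\R^n$ come from a distribution with a $k$-sparse mean, and some vector in the output list must be close to that mean. For inliers with certifiably bounded $t$-th moments and light-tailed coordinates, Diakonikolas, Kane, Karmalkar, Pensia, and Pittas obtain error $\alpha^{-O(1/t)}$ with $O(1/\alpha)$ candidates. The rate $\alpha^{-1/t}$ is known to be optimal for lists whose size does not depend on $n$. We show that it remains optimal for far longer lists.

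Our main result concerns inliers with covariance at most the identity. For fixed $\alpha,\eps\in(0,1/2)$ and all sufficiently large $k\le n$, error $(1-\eps)\sqrt{(1-\alpha)/\alpha}$ requires a list of size $n^{k^{\gamma}}$, where $\gamma=\Omega(1/\log\frac1{\alpha\eps})$. In the dense case $k=n$, this is stretched-exponential in the dimension. The bound persists when the algorithm also receives $k^\gamma\log n$ trusted samples. For even $t\ge4$, $\alpha\le 2^{-t^2}$, and $k\ge\alpha^{-600/t}$, we show that error $2^{-t/8}\alpha^{-1/t}/10$ requires a list of size $n^{\Omega(t\log k/\log(1/\alpha))}$. Both bounds are unconditional, hold for every sample size, and use inliers with bounded coordinates and certifiably bounded moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Robust statistics asks what can be inferred from data of which only a part follows the assumed model; see \cite{DK23} for the algorithmic theory in high dimensions. If that part is a minority, the data can have several equally good explanations, and no single estimate is reliable. The remedy proposed in \cite{BBV08,CSV17} is to return a list of estimates. The list can later be narrowed down using a few points that are known to be clean, as in the \emph{semi-verified} model of \cite{CSV17}. The following definition covers both settings.

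\begin{definition}[List-Decodable Mean Estimation]\label{def:model}
Let $\alpha\in(0,1/2)$, and let $D$ be an unknown distribution on $\R^n$ with mean $\mu$. The algorithm chooses a sample size $m$. Then $\lfloor\alpha m\rfloor$ inliers are drawn independently from $D$, and an adversary who sees them adds $m-\lfloor\alpha m\rfloor$ arbitrary points. The algorithm receives the resulting multiset and, separately, $s\ge0$ further independent samples from $D$, called \emph{trusted}. It returns a list $\cL\subset\R^n$. Its \emph{error} is $\min_{\hat\mu\in\cL}\|\hat\mu-\mu\|_2$.
\end{definition}

The usual list-decodable model is the case $s=0$. In that model, Diakonikolas, Kane, Karmalkar, Pensia, and Pittas \cite{DKKPP22} gave an efficient algorithm for $k$-sparse means. They assume that the $t$-th moments of $D$ are certifiably bounded in $k$-sparse directions and that the coordinates of $D$ are subexponential. With the moment bound normalized to one, their difference-of-pairs filter uses $m=(tk\log n)^{O(t)}/\alpha$ samples and time $\poly(mn^t)$, and it achieves error $O_t(\alpha^{-O(1/t)})$ with $O(1/\alpha)$ candidates.

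The benchmark for this guarantee is the minimax rate $\Theta_t(\alpha^{-1/t})$ of \cite{DKS18}. As a footnote in \cite{DKKPP22} makes explicit, that rate is defined with respect to lists whose size is independent of $n$. But an algorithm that already spends time $n^{O(t)}$ can afford to write down $n^{O(t)}$ candidates. Moreover, longer lists can help a great deal: for identity-covariance Gaussians they reduce the error from $\Theta(\sqrt{\log(1/\alpha)})$ to any desired constant \cite{CCKL25}. This raises the question of whether a long list, or a modest number of trusted samples, allows error $o(\alpha^{-1/t})$ under the assumptions of \cite{DKKPP22}.

We show that the answer is negative, in a strong sense when $t=2$. For fixed $\alpha$, as the target error decreases through a constant-factor window around $\alpha^{-1/2}$, the required list size jumps from $O(1/\alpha)$ to $n^{k^{\Omega(1)}}$.

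\subsection{Related Work}

List-decodable mean estimation was introduced in \cite{CSV17}, which obtained error $\tilde O(\alpha^{-1/2})$ under bounded covariance. Certifiably bounded higher moments were used in \cite{KS17}, and sparse means were treated in \cite{DKKPP22,ZS22}.

Two kinds of information-theoretic lower bounds are closest to ours. The first has the right error but covers only short lists. By \cite[Theorem~1.5]{DKS18}, error $O_t(\alpha^{-1/t})$ is achievable with $O(1/\alpha)$ candidates and cannot be improved when the list size depends only on $\alpha$. See also \cite{DK23}, and \cite{DBT24} for mixtures. The published examples of this kind that we know exhibit a number of candidates that is linear in $n$. The second kind covers long lists but only small errors. By \cite[Lemma~7.1 and Corollary~7.2]{CSV17}, under bounded covariance, error below a small multiple of $\sqrt{\log(1/\alpha)}$ requires $2^{\Omega(n)}$ candidates, or $\Omega(n/\log(1/\alpha))$ trusted samples. Our results concern long lists at errors all the way up to the minimax rate.

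The statistical query lower bounds in \cite{DKS18} and \cite[Theorem~1.3]{DKKPP22} also allow long lists, of size $n^{k^{\Omega(1)}}$ in the sparse case. They are incomparable to ours. They hold even for Gaussian inliers, but only against statistical query algorithms with limited precision and a limited number of queries.

Our main construction takes a key idea from Mao's work on high-dimensional expanders \cite{Mao26}. Mao derives a set of directions from an algebraic curve and uses minors to obtain many functions that are affine along all of them. Sections~\ref{sec:directions} and~\ref{sec:code} give a self-contained variant of this idea, adapted to sparsity. Our second construction uses classical properties of quadratic phases. These are their weight distribution \cite[Chapter~15]{MS77}, their behavior under partial Fourier transforms \cite{DD03}, and the connection between their moments and self-dual codes \cite{NRS01,GNW21}.

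\subsection{Our Results}

All our hard distributions belong to the following class. Logarithms are in base two unless another base is shown.

\begin{definition}[Inlier Class]\label{def:class}
For even $t$, let $\cD_{n,k,t}$ be the set of distributions $D$ supported on $[-1,1]^n$ whose mean $\mu$ is $k$-sparse and for which $\|v\|_2^t-\E_{X\sim D}[\iprod{v,X-\mu}^t]$ is a sum of squares of polynomials in $v$.
\end{definition}

For $t=2$, the last condition says that the covariance of $D$ is at most the identity. Every $D\in\cD_{n,k,t}$ satisfies the distributional assumptions of \cite[Theorem~1.2]{DKKPP22}, with moment bound $M=1$ and proof degree $d=t$. In fact, its moments are bounded in all directions, not only the sparse ones.

\begin{theorem}[List-Size Lower Bound under Bounded Covariance]\label{thm:main}
Let $\alpha,\eps\in(0,1/2)$ and $\gamma=1/(100\log\frac{1}{\alpha\eps})$. There is a $k_0=k_0(\alpha,\eps)$ such that the following holds for all $n\ge k\ge k_0$. Consider any algorithm that uses an arbitrary sample size $m$ and at most $k^\gamma\log n$ trusted samples, and that returns at most $n^{k^\gamma}$ vectors. There are a distribution $D\in\cD_{n,k,2}$ and an adversary for which its error exceeds
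\[
(1-\eps)\sqrt{\frac{1-\alpha}{\alpha}}
\]
with probability at least $1-n^{-k^\gamma}$.
\end{theorem}

The error in Theorem~\ref{thm:main} matches, up to a constant factor, what $O(1/\alpha)$ candidates achieve with no trusted samples \cite{DKS18}. Taking $k=n$ shows that $2^{n^\gamma}$ candidates do no better in the dense problem.

For fixed $\alpha$ and $\eps$, both resource bounds have the right form up to the power of $k$. Indeed, covering the $k$-sparse vectors near each candidate of \cite{DKKPP22} by a net gives error $1$ with $n^k\alpha^{-O(k)}$ candidates. Also, $O(k\log n)$ trusted samples give error $1$ on their own, by keeping the $k$ largest coordinates of their average. So below the minimax rate, an unlimited supply of corrupted data saves at most a polynomial factor in $k$, and none of the dependence on $n$, in the number of trusted samples.

For higher moments we prove a smaller bound, which is still super-polynomial in $n$ when $\alpha$ is fixed and $k$ grows.

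\begin{theorem}[List-Size Lower Bound under Certifiably Bounded Moments]\label{thm:higher}
Let $t\ge4$ be even, $0<\alpha\le2^{-t^2}$, and $n\ge k\ge\alpha^{-600/t}$. Set $\theta=\frac{t\log k}{600\log(1/\alpha)}$. Consider any algorithm that uses an arbitrary sample size $m$ and at most $\theta\log n/\log(1/\alpha)$ trusted samples, and that returns at most $n^\theta$ vectors. There are a distribution $D\in\cD_{n,k,t}$ and an adversary for which its error exceeds $2^{-t/8}\alpha^{-1/t}/10$ with probability at least $1-n^{-\theta}$.
\end{theorem}

An algorithm cannot return more vectors than it has time steps. The two theorems therefore show, without any complexity assumption, that the exponent $O(1/t)$ in the error of \cite{DKKPP22} cannot be pushed below $1/t$ by any algorithm that runs in time $\poly(n)$ for fixed $\alpha$ and $t$, whatever list size it is permitted.

We leave two questions open. We do not know whether the exponent $k^\gamma$ in Theorem~\ref{thm:main} can be raised to $\Omega_\alpha(k)$. We also do not know whether the exponent $\theta$ in Theorem~\ref{thm:higher} can be raised to a power of $k$.

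\subsection{Overview of Techniques}

Both proofs construct one distribution $P$ and many events of probability at least $\alpha$. Conditioning $P$ on any of these events gives a legal inlier distribution, and different events give distant means. Samples from $P$ do not reveal which event was intended, so the list must cover them all.

\paragraph{Prior Work}
Let $\zeta$ be the two-valued random variable with mean zero and variance one that equals $\rho=\sqrt{(1-\alpha)/\alpha}$ with probability $\alpha$. The standard example for $t=2$ is essentially a vector of $n$ independent copies of $\zeta$. Conditioning on the $i$-th copy being large moves the mean to $\rho e_i$, which gives $n$ candidates. One can get $\binom nj$ candidates by conditioning on $j$ coordinates at once. But then each must be large with probability $\alpha^{1/j}$, and the mean moves by at most $\sqrt j\,\alpha^{-1/(2j)}$. To keep the full error, we need a random vector that behaves like $\zeta$ along many more directions than it has dimensions. In addition, conditioning on one of these directions must not inflate the variance in any other.

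\paragraph{Bounded Covariance via Minors}
We index the directions by the words $f$ of a code. Each $f$ is a function on a vector space over $\F_q$ that is affine along a prescribed family of lines. A sample picks a random line and attaches an independent copy of $\zeta$ to each of the $q^2$ affine functions on it. The event for $f$ is that the copy attached to the restriction of $f$ is large. This has probability exactly $\alpha$, however many codewords there are. Two distinct affine functions agree in at most one point, so this copy can be read off, up to a small error, by a linear functional whose coefficients encode the values of $f$. The dimension is thus governed by the length of the code and not by its size.

The conditional covariance has two sources. The other copies of $\zeta$ contribute at most the identity. The choice of the line contributes at most $\lambda\rho^2$ times the identity, where $\lambda$ measures how well a random line samples the space. We therefore need a large code whose lines are good samplers. Following \cite{Mao26}, we use a space of matrices and lines in rank-one directions, along which every minor is affine. Algebraic curves supply a space of $r\times r$ matrices of dimension $O(r)$ in which these lines sample well, while the minors span a space of dimension $2^{\Omega(r)}$. For sparsity, we append $R$ unconstrained rows and keep only minors that use exactly one of them. The codewords are then linear in the new rows. Increasing $R$ makes $n$ and the number of codewords grow, but leaves $k$ unchanged.

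\paragraph{Higher Moments via Quadratic Phases}
A sample in the previous construction is concentrated on a single line, which makes its fourth moments large. For $t\ge4$ we instead use a sign vector given by a random quadratic polynomial over a field $\F_p$ of characteristic two. Its normalized sum over a subspace $U$ takes only the values $0$ and $\pm p^{j/2}$, and the level $j=t/2$ accounts for a constant fraction of the $t$-th moment. We condition on that level, which moves the mean to a multiple of the indicator of $U$. To control the conditional moments in the other directions, we let $U$ range over subspaces for an extension field $\F_q$, and we average the sample over multiplication by $\F_q^*$. After a partial Fourier transform, every direction is then constant on large orbits, and a concentration argument yields a sum-of-squares certificate. There are $n^{\Omega(\log_qk)}$ choices for $U$.

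\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation}
We write $[r]=\{1,\dots,r\}$, $I$ for the identity matrix, $e_i$ for the standard basis vectors, and $\one\{\cdot\}$ or $\one_S$ for indicators. Real functions on a finite set are identified with vectors and carry the Euclidean norm. Over any field, $\iprod{a,b}$ is the sum of the entrywise products of two vectors or matrices. An expectation over a finite set refers to the uniform distribution.

\paragraph{Finite Field Notation}
All finite fields have characteristic two. The standard character of $\F_q$ is $\psi_q(z)=(-1)^{\Tr_{\F_q/\F_2}(z)}$. The characters of the additive group of an $\F_q$-vector space are exactly the functions $\psi_q\circ\xi$, where $\xi$ is an $\F_q$-linear functional.

\subsection{SoS Preliminaries}

For real polynomials $a$ and $b$, we write $a\sosle b$ if $b-a$ is a sum of squares. This relation is transitive. It is preserved by nonnegative linear combinations and by substituting linear forms for the variables. If $0\sosle a\sosle b$, then $a^h\sosle b^h$ for every positive integer $h$, because $b^h-a^h=(b-a)\sum_ia^ib^{h-1-i}$.

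\subsection{Ambiguous Families}

\begin{definition}[Ambiguous Family]
A finite family $\{D_\omega\}_{\omega\in\Omega}$ of distributions on $\R^n$ is \emph{$\alpha$-ambiguous} if there is a distribution $P$ such that $\alpha D_\omega\le P$, as measures, for every $\omega\in\Omega$.
\end{definition}

Conditioning one random vector on different events, each of probability at least $\alpha$, gives such a family. The next lemma is the usual indistinguishability argument, written for Definition~\ref{def:model}.

\begin{lemma}[Ambiguous Families Force Long Lists]\label{lem:reduction}
Let $\{D_\omega\}_{\omega\in\Omega}$ be $\alpha$-ambiguous with means $\mu_\omega$. Suppose that every closed ball of radius $\varrho$ contains $\mu_\omega$ for at most $J$ indices $\omega$. For every algorithm that uses at most $s$ trusted samples and returns at most $L$ vectors, there are an $\omega$ and an adversary for which the error on $D_\omega$ is at most $\varrho$ with probability at most $2JL\alpha^{-s}/|\Omega|$.
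\end{lemma}

\begin{proof}
Write $P=\alpha D_\omega+(1-\alpha)E_\omega$ for a distribution $E_\omega$. Let $N\sim\mathrm{Bin}(m,\alpha)$. A median of $N$ is at least $\lfloor\alpha m\rfloor$ \cite{KB80}, so the event $N\ge\lfloor\alpha m\rfloor$ has probability at least $1/2$. The adversary draws $N$ conditioned on this event. It then adds $N-\lfloor\alpha m\rfloor$ samples from $D_\omega$ and $m-N$ samples from $E_\omega$.

The resulting multiset is distributed as $m$ independent samples from $P$, conditioned on an event of probability at least $1/2$. The law of each trusted sample is at most $P/\alpha$. Hence the success probability on $D_\omega$ is at most $2\alpha^{-s}\pi_\omega$, where $\pi_\omega$ is the probability that the list comes within $\varrho$ of $\mu_\omega$ when all inputs are drawn independently from $P$. A single list does this for at most $JL$ indices, so $\sum_\omega\pi_\omega\le JL$. Choose the $\omega$ that minimizes $\pi_\omega$.
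\end{proof}

We bound $J$ using the Euclidean form of the Johnson bound.

\begin{fact}\label{fact:johnson}
If a ball of radius $\varrho$ contains $J$ points with pairwise distances at least $\Delta$, then $(1-1/J)\Delta^2\le2\varrho^2$.
\end{fact}

\begin{proof}
Let $Y,Y'$ be independent and uniform on the points, and let $z$ be the center of the ball. Then $(1-1/J)\Delta^2\le\E\|Y-Y'\|_2^2=2\E\|Y-\E Y\|_2^2\le2\E\|Y-z\|_2^2\le 2\varrho^2$.
\end{proof}

\section{Main Result: Proof of Theorem~\ref{thm:main}}\label{sec:main}

Throughout this section, $q\ge1024$ is a power of four, $\lambda=17/\sqrt q$, the integer $r$ is sufficiently large in terms of $q$, and $R$ is a positive integer. We first construct the lines, then the code, and then the distributions.

\subsection{Rank-One Directions from Algebraic Curves}\label{sec:directions}

We use the following result, in which curves are smooth, projective, and geometrically irreducible.

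\begin{fact}[{\cite[Theorem~1.2]{EHKPWZ04}}]\label{fact:curves}
Let $q$ be an even square prime power, and let $N_q(\mathfrak g)$ be the largest number of $\F_q$-rational points on a curve of genus $\mathfrak g$ over $\F_q$. Then
\[
\liminf_{\mathfrak g\to\infty}\frac{N_q(\mathfrak g)}{\mathfrak g}\ge\frac{\sqrt q-1}{2+1/\log q}\;.
\]
\end{fact}

\begin{lemma}[Rank-One Matrices with a Small Span]\label{lem:directions}
There are vectors $a_1,\dots,a_Z\in\F_q^r$ such that the space $\cH=\mathrm{span}\{a_ja_j^\top:j\in[Z]\}$ has the following properties.
\begin{enumerate}
\item $\cH$ contains all diagonal matrices, and $\dim\cH\le3r$.
\item Every nonzero linear functional on $\cH$ vanishes on $a_ja_j^\top$ for at most a $16/\sqrt q$ fraction of the indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right-hand side of Fact~\ref{fact:curves} exceeds $\sqrt q/3$. So for large $r$ there is a curve of genus $\mathfrak g=r-1$ with distinct rational points $z_0,z_1,\dots,z_Z$, where $Z\ge\sqrt q\,\mathfrak g/4$. Let $\cR_\ell$ be the space of rational functions on the curve with a pole of order at most $\ell$ at $z_0$ and no other poles. By the Riemann--Roch theorem (see, e.g., \cite{Sti09}), $\dim\cR_{2\mathfrak g}=\mathfrak g+1=r$ and $\dim\cR_{4\mathfrak g}=3\mathfrak g+1\le3r$. A nonzero element of $\cR_{4\mathfrak g}$ has at most $4\mathfrak g\le16Z/\sqrt q<Z$ zeros.

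In particular, evaluation at $z_1,\dots,z_Z$ is injective on $\cR_{2\mathfrak g}$. After reordering the points, we can choose a basis $\varphi_1,\dots,\varphi_r$ of $\cR_{2\mathfrak g}$ with $\varphi_i(z_j)=\one\{i=j\}$ for $i,j\in[r]$. Set $a_j=(\varphi_1(z_j),\dots,\varphi_r(z_j))$. Then $a_j=e_j$ for $j\in[r]$, so $\cH$ contains the diagonal matrices.

A linear functional on $\cH$ has the form $H\mapsto\iprod{\Xi,H}$ for some matrix $\Xi$, and it is determined by its values on the matrices $a_ja_j^\top$. These values are the evaluations of $\sum_{i,i'}\Xi_{ii'}\varphi_i\varphi_{i'}\in\cR_{4\mathfrak g}$ at the points $z_j$. Hence $\dim\cH\le\dim\cR_{4\mathfrak g}$. A nonzero functional corresponds to a nonzero function, which gives the second property.
\end{proof}

Let $G=\cH\times\F_q^{R\times r}$. We view $x=(H,u)\in G$ as the $(r+R)\times r$ matrix with $H$ on top of $u$. A \emph{random direction} is
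\[
\delta=(aa^\top,\;ya^\top)\in G,
\]
where $a=a_j$ for a uniform $j\in[Z]$ and $y\in\F_q^R$ is uniform and independent of $j$. As a matrix, $\delta$ has rank at most one. A \emph{random line} is a pair $(x,\delta)$ of a uniform $x\in G$ and an independent random direction $\delta$. Its points are $x+\sigma\delta$ for $\sigma\in\F_q$, and each of them is uniform on $G$.

\begin{lemma}[Random Lines Are Good Samplers]\label{lem:sampler}
For every $F:G\to\R$,
\[
\Var_{x,\delta}\Big[\E_{\sigma\in\F_q}F(x+\sigma\delta)\Big]\le\lambda\E_x[F(x)^2]\;.
\]
\end{lemma}

\begin{proof}
We first show that $\Pr[\xi(\delta)=0]\le\lambda$ for every nonzero linear functional $\xi$ on $G$. Write $\xi(H,u)=\xi_0(H)+\sum_{i\in[R]}\iprod{b_i,u_i}$, where the $u_i$ are the rows of $u$. Then
\[
\xi(\delta)=\xi_0(aa^\top)+\sum_{i\in[R]}y_i\iprod{b_i,a}\;.
\]
If all $b_i$ are zero, the claim follows from Lemma~\ref{lem:directions}. Otherwise, fix some $b_i\ne0$. The functional $H\mapsto b_i^\top Hb_i$ is nonzero on the diagonal matrices, and its value at $aa^\top$ is $\iprod{b_i,a}^2$. So $\iprod{b_i,a}=0$ with probability at most $16/\sqrt q$. For every other $a$, the value $\xi(\delta)$ is uniform on $\F_q$. In total, $\Pr[\xi(\delta)=0]\le16/\sqrt q+1/q\le\lambda$.

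Now expand $F=\sum_\xi\hat F(\xi)\,\psi_q\circ\xi$. The average of $F$ over the line $(x,\delta)$ is
\[
\sum_\xi\hat F(\xi)\,\psi_q(\xi(x))\,\one\{\xi(\delta)=0\}\;.
\]
By orthogonality of characters, its variance is $\sum_{\xi\ne0}\hat F(\xi)^2\Pr[\xi(\delta)=0]\le\lambda\E_x[F(x)^2]$.
\end{proof}

\subsection{The Code of Minors}\label{sec:code}

For $S\subseteq[r-1]$ and $i\in[R]$, let $f_{S,i}(x)$ be the minor of $x\in G$ with rows $S\cup\{r+i\}$ and columns $S\cup\{r\}$. Let $\cC$ be the $\F_q$-linear span of these functions from $G$ to $\F_q$.

\begin{lemma}[Properties of the Code]\label{lem:code}
The space $\cC$ has dimension $R\,2^{r-1}$, and every $f\in\cC$ satisfies the following.
\begin{enumerate}
\item There is a map $w_f:\cH\to\F_q^{R\times r}$ such that $f(H,u)=\iprod{w_f(H),u}$.
\item For every line $(x,\delta)$, the function $\sigma\mapsto f(x+\sigma\delta)$ is affine.
\item If $f\ne0$, then $\Pr_x[f(x)\ne0]\ge1-2\lambda$.
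\end{enumerate}
\end{lemma}

\begin{proof}
When $H$ is diagonal, $f_{S,i}(H,u)=u_{ir}\prod_{j\in S}H_{jj}$. These are distinct multilinear monomials, so they are linearly independent as functions. Since $\cH$ contains all diagonal matrices, this gives the dimension.

It suffices to check the first two properties for the minors. Each minor uses exactly one row of $u$, so it is linear in $u$. If a square matrix $B$ has rank at most one, then $\det(A+\sigma B)$ is affine in $\sigma$, since every term of its multilinear expansion that uses two rows of $B$ vanishes.

For the third property, let $F=\one\{f\ne0\}$ and $\pi=\E_x[F(x)]>0$. Let $W$ be the average of $F$ over a random line, so that $\E[W]=\pi$. A nonzero affine function has at most one root, so either $W=0$ or $W\ge1-1/q$. Together with Lemma~\ref{lem:sampler}, this gives
\[
(1-1/q)\,\pi\le\E[W^2]\le\pi^2+\lambda\pi\;.
\]
Hence $\pi\ge1-1/q-\lambda\ge1-2\lambda$.
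\end{proof}

\subsection{From Codewords to Inlier Distributions}

Our random vectors have coordinates indexed by $\cI=\cH\times\F_q^{R\times r}$. The coordinate $(H,w)$ stands for the hypothesis that $w_f(H)=w$. Let $\kappa=\sqrt{|\cH|/(1-1/q)}$. For $x=(H,u)\in G$ and $b\in\F_q$, define $\phi(x,b)\in\R^{\cI}$ by
\[
\phi(x,b)_{(H',w)}=\kappa\,\one\{H'=H\}\Big(\one\{\iprod{w,u}=b\}-\frac1q\Big)\;.
\]
This vector marks the hypotheses about $w_f(H)$ that are consistent with $f(x)=b$.

\begin{lemma}[Properties of the Feature Map]\label{lem:features}
The following hold.
\begin{enumerate}
\item $\sum_{b}\phi(x,b)=0$ for every $x\in G$.
\item $\E_x\sum_b\iprod{v,\phi(x,b)}^2=\|v\|_2^2$ for every $v\in\R^\cI$.
\item For $f\in\cC$, the vector $\nu_f=\E_x[\phi(x,f(x))]$ is $|\cH|$-sparse. For $f,f'\in\cC$, we have $\|\nu_f-\nu_{f'}\|_2^2=2\Pr_x[f(x)\ne f'(x)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
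The first claim is immediate. The other two rest on the identity
\begin{equation}\label{eq:hash}
\Pr_u[\iprod{w,u}=\iprod{w',u}]-\frac1q=\Big(1-\frac1q\Big)\one\{w=w'\}\;.
\end{equation}
Consider the entry of $\E_x\sum_b\phi(x,b)\phi(x,b)^\top$ in row $(H,w)$ and column $(H',w')$. It is zero if $H\ne H'$. Otherwise it is $\kappa^2/|\cH|$ times the left-hand side of \eqref{eq:hash}. So this matrix is the identity, which is the second claim.

Again by \eqref{eq:hash}, the $(H,w)$ coordinate of $\nu_f$ is $\kappa^{-1}\one\{w=w_f(H)\}$. Thus $\nu_f$ is $|\cH|$-sparse, and
\[
\|\nu_f-\nu_{f'}\|_2^2=2\Big(1-\frac1q\Big)\Pr_H[w_f(H)\ne w_{f'}(H)]=2\Pr_x[f(x)\ne f'(x)]\;.\qedhere
\]
\end{proof}

Let $\rho=\sqrt{(1-\alpha)/\alpha}$, and let $P$ be the law of the output $X$ of Algorithm~\ref{alg:sample}. Each $\zeta_\beta$ there has mean zero and variance one.

\begin{algorithm}[h]
\begin{algorithmic}[1]
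\Function{Sample}{$\alpha$}
\State Draw a random line $(x,\delta)$.
\For{each of the $q^2$ affine functions $\beta:\F_q\to\F_q$}
\State Let $\Phi_\beta=\E_{\sigma\in\F_q}[\phi(x+\sigma\delta,\beta(\sigma))]$.
\State Independently set $\zeta_\beta=\rho$ with probability $\alpha$, and $\zeta_\beta=-1/\rho$ otherwise.
\EndFor
\State \Return $X=\sum_\beta\zeta_\beta\Phi_\beta$.
\EndFunction
\end{algorithmic}
\caption{Sampling from the common distribution $P$}
\label{alg:sample}
\end{algorithm}

For $f\in\cC$, let $\beta_f$ be the affine function $\sigma\mapsto f(x+\sigma\delta)$, which depends on the line. Let $D_f$ be the law of $X$ conditioned on the event $\zeta_{\beta_f}=\rho$.

\begin{theorem}[Every Codeword Gives an Inlier Distribution]\label{thm:family}
The family $\{D_f\}_{f\in\cC}$ is $\alpha$-ambiguous. The distribution $D_f$ has mean $\rho\,\nu_f$ and covariance at most $(1+\lambda\rho^2)I$.
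\end{theorem}

\begin{proof}
Given any line, the event $\zeta_{\beta_f}=\rho$ has probability $\alpha$. So the family is $\alpha$-ambiguous, and conditioning on this event does not change the law of the line. Given the line and the event, the variables $\zeta_\beta$ with $\beta\ne\beta_f$ are still independent, with mean zero and variance one.

Fix a unit vector $v$, and write $K(x,b)=\iprod{v,\phi(x,b)}$ and $F(x)=K(x,f(x))$. Under $D_f$,
\begin{align}
\E[\iprod{v,X}\mid x,\delta]&=\rho\,\iprod{v,\Phi_{\beta_f}}=\rho\E_\sigma[F(x+\sigma\delta)]\;,\label{eq:condmean}\\
\Var[\iprod{v,X}\mid x,\delta]&=\sum_{\beta\ne\beta_f}\iprod{v,\Phi_\beta}^2\le\sum_\beta\iprod{v,\Phi_\beta}^2\;.\label{eq:condvar}
\end{align}
Averaging \eqref{eq:condmean} over the line shows that the mean of $D_f$ is $\rho\nu_f$. By the second part of Lemma~\ref{lem:features}, $\E_x[F(x)^2]\le\E_x\sum_bK(x,b)^2=1$. So by Lemma~\ref{lem:sampler}, the variance of \eqref{eq:condmean} over the line is at most $\lambda\rho^2$.

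To bound \eqref{eq:condvar}, we expand the square:
\[
\sum_\beta\iprod{v,\Phi_\beta}^2=\frac1{q^2}\sum_{\sigma,\sigma'}\sum_\beta K(x+\sigma\delta,\beta(\sigma))\,K(x+\sigma'\delta,\beta(\sigma'))\;.
\]
If $\sigma\ne\sigma'$, the pair $(\beta(\sigma),\beta(\sigma'))$ takes each value in $\F_q^2$ exactly once. The inner sum then factors, and it vanishes by the first part of Lemma~\ref{lem:features}. If $\sigma=\sigma'$, then $\beta(\sigma)$ takes each value $q$ times. Therefore
\[
\sum_\beta\iprod{v,\Phi_\beta}^2=\E_\sigma\sum_bK(x+\sigma\delta,b)^2\;,
\]
and the expectation of this over the line is $1$. The law of total variance gives $\Var_{X\sim D_f}[\iprod{v,X}]\le1+\lambda\rho^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to choose the parameters, to place the family in $\cD_{n,k,2}$, and to apply Lemma~\ref{lem:reduction}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
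Let $q$ be the smallest power of four with $\sqrt q\ge68/(\alpha\eps)$. Since $\alpha\eps<1/4$, we have $1024\le q\le(\alpha\eps)^{-10}$. Also $\lambda\le\alpha\eps/4$, so $\lambda\rho^2\le\eps/4$ and $2\lambda\le\eps/4$. Set
\[
r=\Big\lfloor\frac{\log_qk}{8}\Big\rfloor\;,\qquad R=\Big\lfloor\frac{\log_qn}{r}\Big\rfloor-7\;.
\]
We take $k_0$ large enough that $r\ge6$ and Lemma~\ref{lem:directions} applies. We have $(\log_qn)/r\ge8$, and $\lfloor y\rfloor-7\ge y/9$ for all $y\ge8$. Hence $R\ge(\log_qn)/(9r)>0$.

\emph{Membership in the class.} Every coordinate of $\Phi_\beta$ has magnitude at most $\kappa\le\sqrt{2|\cH|}$, and $|\zeta_\beta|\le\rho\le\sqrt q$. So $\|X\|_\infty\le q^3\sqrt{|\cH|}$. Let $B=q^6|\cH|$, and replace each coordinate of $X$ by $B$ copies of it, each divided by $\sqrt B$. This map is a linear isometry, and the new coordinates lie in $[-1,1]$. The means now have at most $B|\cH|\le q^{6r+6}\le q^{7r}\le k$ nonzero coordinates. The dimension is $B|\cI|\le q^{(7+R)r}\le n$. We pad with zeros to dimension $n$ and divide by $\sqrt{1+\eps/4}$. By Theorem~\ref{thm:family}, the result is an $\alpha$-ambiguous family in $\cD_{n,k,2}$.

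\emph{Separation.} By Lemmas~\ref{lem:code} and~\ref{lem:features}, the squared distance between the means of any two members is at least
\[
\frac{2\rho^2(1-2\lambda)}{1+\eps/4}\ge2\rho^2(1-\eps/2)\;.
\]
If a ball of radius $(1-\eps)\rho$ contains $J$ of the means, Fact~\ref{fact:johnson} gives $(1-1/J)(1-\eps/2)\le1-\eps$. Hence $J\le2/\eps$.

\emph{Counting.} The family has $|\cC|=q^{R2^{r-1}}\ge n^{2^{r-1}/(9r)}$ members. Moreover, $r\le\log k$ and $2^r\ge\frac12k^{1/(8\log q)}\ge\frac12k^{5\gamma/4}$. So if $k_0$ is large enough, then
\[
|\cC|\ge n^{(3+\log(1/\alpha))k^\gamma}\qquad\text{and}\qquad 4/\eps\le n^{k^\gamma}\;.
\]
For $s\le k^\gamma\log n$ we have $\alpha^{-s}\le n^{k^\gamma\log(1/\alpha)}$. Lemma~\ref{lem:reduction} with $L\le n^{k^\gamma}$ now bounds the probability of error at most $(1-\eps)\rho$ by $(4/\eps)L\alpha^{-s}/|\cC|\le n^{-k^\gamma}$.
\end{proof}

\section{Higher Moments: Proof of Theorem~\ref{thm:higher}}\label{sec:higher}

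This section does not use Section~\ref{sec:main}, and the letters $q,r,R$ receive new values. Throughout, $h=t/2$, $p$ is a power of two, and $\psi=\psi_p$.

\subsection{Quadratic Phases}

A \emph{quadratic phase} on an affine space $W$ over $\F_p$ is a function $\psi\circ Q$, where $Q$ is a polynomial of degree at most two. The quadratic phases form a group $\cQ(W)$ under pointwise multiplication, and a uniform $Q$ gives a uniform element of $\cQ(W)$. Since $\psi(cz^2)=\psi(\sqrt c\,z)$, every quadratic phase on $\F_p^N$ can be written as $\pm\psi(\sum_{i<j}b_{ij}x_ix_j+\sum_ic_ix_i)$. Restricting to the origin, the axes, and the coordinate planes shows that this expression is unique. Hence
\begin{equation}\label{eq:count}
|\cQ(\F_p^N)|=2p^{N(N+1)/2}\;.
\end{equation}
We also need some standard counts from finite geometry (see, e.g., \cite{MS77,Tay92}).

\begin{fact}\label{fact:counts}
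The following hold over every finite field $\F_p$.
\begin{enumerate}
\item The number of $j$-dimensional subspaces of $\F_p^N$ is between $p^{j(N-j)}$ and $4p^{j(N-j)}$.
\item A uniform alternating form on $\F_p^{2j}$ is nondegenerate with probability $\prod_{i=1}^j(1-p^{1-2i})\ge2/5$.
\item In a symplectic space of dimension $2j$, every totally isotropic subspace lies in a Lagrangian, that is, a totally isotropic subspace of dimension $j$. There are $\prod_{i=1}^j(p^i+1)\le3p^{j(j+1)/2}$ Lagrangians.
\end{enumerate}
\end{fact}

The next three lemmas are versions of the classical properties mentioned in the introduction. We prove them in the form that we need.

\begin{lemma}[Large Sums Are Not Too Rare]\label{lem:gauss}
Let $U=\F_p^N$, where $N-h$ is even and nonnegative. A uniform $g\in\cQ(U)$ satisfies $\sum_{x\in U}g(x)=\sqrt{p^h|U|}$ with probability at least $\frac15p^{-h(h+1)/2}$.
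\end{lemma}

\begin{proof}
Write $g=\psi\circ Q$ for a uniform $Q$. Then $B(x,y)=Q(x+y)+Q(x)+Q(y)+Q(0)$ is a uniform alternating form. Let $U_0$ be its radical. A given $h$-dimensional subspace lies in $U_0$ with probability $p^{-h(N-h)-h(h-1)/2}$. Conditioned on this, it equals $U_0$ with probability at least $2/5$, since the induced form on the quotient is uniform. Summing over the subspaces gives $\Pr[\dim U_0=h]\ge\frac25p^{-h(h-1)/2}$. Next,
\[
\Big(\sum_xg(x)\Big)^2=\sum_{y}g(y)g(0)\sum_x\psi(B(x,y))=|U|\sum_{y\in U_0}g(y)g(0)\;.
\]
The function $y\mapsto g(y)g(0)$ is a character of $U_0$. It is uniform given $B$, because adding a linear function to $Q$ does not change $B$. So if $\dim U_0=h$, this character is trivial with probability $p^{-h}$, and then $\sum_xg(x)=\pm\sqrt{p^h|U|}$. The two signs are equally likely, by the symmetry $g\mapsto-g$.
\end{proof}

\begin{lemma}[Partial Sums of Quadratic Phases]\label{lem:closure}
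Let $Q(z,x)$ be a polynomial over $\F_p$ of degree at most two in two groups of variables. Then the function $z\mapsto\sum_x\psi(Q(z,x))$ has the form $c\,\one_W\,g'$, where $c\ge0$, $W$ is an affine subspace, and $g'\in\cQ(W)$.
\end{lemma}

\begin{proof}
It suffices to show that the functions $c\,\one_W\,\psi(Q)$ are closed under summing out a single variable $x_1$. If some defining equation of $W$ involves $x_1$, we solve it for $x_1$ and substitute. Otherwise, we write $\psi(Q)=\psi(x_1\ell+Q')$, where $\ell$ is affine and $Q'$ has degree at most two in the remaining variables. Summing over $x_1$ gives $cp\,\one_W\one\{\ell=0\}\,\psi(Q')$, which is again of the required form (with $c=0$ if the support is empty).
\end{proof}

\begin{lemma}[Quadratic Phases Have Certifiably Bounded Moments]\label{lem:sos}
Let $W$ be a finite vector space over $\F_p$, and let $w=(w_x)_{x\in W}$ be indeterminates. Then
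\[
\E_{g\in\cQ(W)}[\iprod{w,g}^t]\sosle3p^{h(h-1)/2}\,\|w\|_2^t\;.
\]
\end{lemma}

\begin{proof}
Call $(x_1,\dots,x_t)\in W^t$ \emph{balanced} if $\sum_iQ(x_i)=0$ for every $Q$ of degree at most two. The map $Q\mapsto\sum_iQ(x_i)$ is $\F_p$-linear, so $\E_g\prod_ig(x_i)$ is one for balanced tuples and zero for all others. The left-hand side is therefore the sum of $\prod_iw_{x_i}$ over the balanced tuples.

To a balanced tuple we associate the code $\{(\ell(x_1),\dots,\ell(x_t)):\ell\text{ affine}\}\subseteq\F_p^t$. It contains the all-ones vector $\one$. It is self-orthogonal, because a product of two affine functions has degree at most two. In characteristic two we have $\iprod{c,c}=\iprod{c,\one}^2$, so the dot product makes $\one^\perp/\mathrm{span}(\one)$ a symplectic space of dimension $2h-2$. By Fact~\ref{fact:counts}, the code lies in the preimage $C$ of a Lagrangian, and there are at most $3p^{h(h-1)/2}$ such $C$. Each has dimension $h$ and satisfies $C=C^\perp$. We assign every balanced tuple to one $C$ that contains its code.

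Fix $C$, and let $S\subset[t]$ be an information set of $C$, that is, a set of $h$ coordinates that determine the codeword. Its complement $\bar S$ is an information set of $C^\perp=C$. So a tuple assigned to $C$ is determined by $(x_i)_{i\in S}$, and also by $(x_i)_{i\in\bar S}$. Summing over the tuples assigned to $C$, we get
\[
\sum\prod_{i\in[t]}w_{x_i}\;\sosle\;\frac12\sum\Big(\prod_{i\in S}w_{x_i}^2+\prod_{i\in\bar S}w_{x_i}^2\Big)\;\sosle\;\Big(\sum_{x\in W}w_x^2\Big)^h\;.
\]
Summing over $C$ completes the proof.
\end{proof}

\subsection{From Subspaces to Inlier Distributions}

Let $q=p^{3h}$, let $r\le R$ be positive integers with $r$ odd, and let $V=\F_q^R$. We also view $V$ as an $\F_p$-space of dimension $N=3hR$, and quadratic phases always refer to $\F_p$. Draw $g\in\cQ(V)$ uniformly, and define $X\in[-1,1]^{V\setminus\{0\}}$ by
\[
X_x=\E_{\tau\in\F_q^*}[g(\tau x)]\;.
\]
For an $\F_q$-subspace $U\subseteq V$ of dimension $r$, let
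\[
A_U=\Big\{g\in\cQ(V):\sum_{x\in U}g(x)=\sqrt{p^h|U|}\Big\}\;,
\]
and let $D_U$ be the law of $X$ conditioned on $g\in A_U$. The restriction of $g$ to $U$ is uniform on $\cQ(U)$, and the $\F_p$-dimension $3hr$ of $U$ has the same parity as $h$. So Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:prob}
\Pr[g\in A_U]\ge\tfrac15\,p^{-h(h+1)/2}\;.
\end{equation}

\begin{theorem}[Every Subspace Gives an Inlier Distribution]\label{thm:subspaces}
The mean of $D_U$ is $\mu_U=\sqrt{p^h/|U|}\,\one_{U\setminus\{0\}}$, and
\[
\E_{X\sim D_U}[\iprod{v,X-\mu_U}^t]\sosle40\,p^{h(h-1)/2}\,\|v\|_2^t\;.
\]
\end{theorem}

\begin{proof}
\emph{The mean.} Translation by an element of $U$ preserves $A_U$. So $\E_{g\in A_U}[g(x)]$ is the same for all $x\in U$, and it must equal $\sqrt{p^h/|U|}$. For $x\notin U$, some character of $V$ is trivial on $U$ and equals $-1$ at $x$. Multiplication by this character also preserves $A_U$, so $\E_{g\in A_U}[g(x)]=0$. Since $U$ is closed under multiplication by $\F_q^*$, the formula for $\mu_U$ follows.

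\emph{A change of basis.} Choose $\F_q$-coordinates in which $U=\F_q^r\times\{0\}$. Define the orthogonal map $\cF:\R^V\to\R^V$ by
\[
(\cF f)(\xi,y)=|U|^{-1/2}\sum_{x\in\F_q^r}\psi_q(\iprod{\xi,x})\,f(x,y)\;,\qquad\xi\in\F_q^r,\ y\in\F_q^{R-r}\;.
\]
It sends $\E_{g\in A_U}[g]$ to $p^{h/2}\one_{\{0\}}$, and $(\cF g)(0)=p^{h/2}$ for every $g\in A_U$. Let $\bar v(x)=\E_{\tau\in\F_q^*}[v_{\tau x}]$ for $x\ne0$, let $\bar v(0)=0$, and set $w=\cF\bar v$. The entries of $w$ are linear forms in $v$. Averaging is an orthogonal projection, so $\|w\|_2^2\sosle\|v\|_2^2$. Since $\iprod{v,X}=\iprod{\bar v,g}=\iprod{w,\cF g}$, for every $g\in A_U$ we have
\begin{equation}\label{eq:centered}
\iprod{v,X-\mu_U}=\sum_{z\ne0}w_z\,(\cF g)(z)\;.
\end{equation}

\emph{Comparison with a simpler distribution.} Let $\cT$ be the set of functions $p^{h/2}\one_W\,g'$, where $W\subseteq V$ is an $\F_p$-linear subspace of codimension $h$ and $g'\in\cQ(W)$ has $g'(0)=1$. We claim that $\cF$ maps $A_U$ into $\cT$. Indeed, $\psi_q(\iprod{\xi,x})=\psi(\Tr_{\F_q/\F_p}\iprod{\xi,x})$ is a quadratic phase, so Lemma~\ref{lem:closure} gives $\cF g=c\,\one_W\,g'$. The value at the origin forces $0\in W$, $c=p^{h/2}$, and $g'(0)=1$. Then $\|\cF g\|_2^2=|V|$ forces $|W|=|V|/p^h$.

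By Fact~\ref{fact:counts}, \eqref{eq:count}, and \eqref{eq:prob},
\[
|\cT|\le4p^{h(N-h)}\,p^{(N-h)(N-h+1)/2}=4p^{N(N+1)/2-h(h+1)/2}\le10\,|A_U|\;.
\]
The map $\cF$ is injective and $t$-th powers are squares. So at the cost of a factor $10$, we may replace $\cF g$ in the $t$-th moment of \eqref{eq:centered} by a uniform element of $\cT$. Since $t$ is even, we may also drop the condition $g'(0)=1$. Applying Lemma~\ref{lem:sos} for each $W$, with $w_0$ replaced by zero, gives
\begin{equation}\label{eq:compare}
\E_{X\sim D_U}[\iprod{v,X-\mu_U}^t]\sosle30\,p^{h(h-1)/2}\,\E_W\Big[\Big(p^h\sum_{z\in W\setminus\{0\}}w_z^2\Big)^h\Big]\;,
\end{equation}
where $W$ is a uniform $\F_p$-linear subspace of codimension $h$.

\emph{Concentration on orbits.} The function $\bar v$ is invariant under multiplication by $\F_q^*$. Substituting $\tau x$ for $x$ in the definition of $\cF$ shows that $w_{(\tau^{-1}\xi,\tau y)}=w_{(\xi,y)}$ for all $\tau\in\F_q^*$. This action splits $V\setminus\{0\}$ into orbits $O$, each of size $q-1$, and $w$ is constant on each orbit. Hence
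\[
p^h\sum_{z\in W\setminus\{0\}}w_z^2=\sum_OY_O\,a_O\;,\qquad\text{where}\quad a_O=\sum_{z\in O}w_z^2\quad\text{and}\quad Y_O=p^h\,\frac{|O\cap W|}{|O|}\;.
\]
We have $\E_W[Y_O^h]=p^{h^2}\Pr[z_1,\dots,z_h\in W]$ for independent uniform $z_1,\dots,z_h\in O$. Condition on $z_1,\dots,z_{i-1}$ and on their lying in $W$. The point $z_i$ lies in their $\F_p$-span with probability at most $(p^{h-1}-1)/(q-1)\le p^{-2h-1}$. By symmetry, any point outside that span lies in $W$ with probability at most $p^{-h}$. Therefore
\[
\E_W[Y_O^h]\le(1+p^{-h-1})^h\le e^{1/4}<\tfrac43\;.
\]
By H\"older's inequality, $\E_W[Y_{O_1}\cdots Y_{O_h}]\le4/3$ for all orbits $O_1,\dots,O_h$. Every product of the $a_O$ is a sum of squares, so expanding the power gives
\[
\E_W\Big[\Big(\sum_OY_Oa_O\Big)^h\Big]\sosle\frac43\Big(\sum_Oa_O\Big)^h\sosle\frac43\,\|v\|_2^t\;.
\]
Substituting this into \eqref{eq:compare} completes the proof.
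\end{proof}

\subsection{Proof of Theorem~\ref{thm:higher}}

\begin{proof}
Let $p$ be the largest power of two with $p^{h(h+1)/2}\le1/(5\alpha)$. The assumption $\alpha\le2^{-t^2}$ ensures that $p\ge2$. Then $q=p^{3h}\le\alpha^{-6/(h+1)}\le\alpha^{-12/t}$. Since $\theta\ge1$, this gives $\log_qn\ge\log_qk\ge50\,\theta\ge50$. Let $R=\lfloor\log_qn\rfloor$, and let $r$ be the largest odd integer that is at most $\frac12\log_qk$. Then $r\ge\frac14\log_qk$ and $R-r\ge\frac13\log_qn$. By Fact~\ref{fact:counts}, applied over $\F_q$, the number of subspaces $U$ is at least
\[
q^{r(R-r)}\ge n^{(\log_qk)/12}\ge n^{4\theta}\;.
\]

By \eqref{eq:prob}, the family $\{D_U\}$ is $\alpha$-ambiguous. Its dimension is $q^R-1\le n$, and its means have $q^r-1\le k$ nonzero coordinates. Let $M=40p^{h(h-1)/2}$. We pad with zeros to dimension $n$ and divide by $M^{1/t}\ge1$. By Theorem~\ref{thm:subspaces}, the resulting family lies in $\cD_{n,k,t}$.

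For $U\ne U'$ we have $|U\cap U'|\le|U|/q$, so $\|\mu_U-\mu_{U'}\|_2^2\ge2p^h(1-1/q)\ge p^h$. By the maximality of $p$, we have $p^{h(h+1)/2}>2^{-h(h+1)/2}/(5\alpha)$. After rescaling, any two means are therefore at distance at least
\[
\Big(\frac{p^{h^2}}{M}\Big)^{1/t}=\Big(\frac{p^{h(h+1)/2}}{40}\Big)^{1/t}>2^{-t/8-1/4}\,(200\,\alpha)^{-1/t}>\frac{2^{-t/8}\alpha^{-1/t}}{5}\;,
\]
where the last step uses $t\ge4$. So a ball of radius $2^{-t/8}\alpha^{-1/t}/10$ contains at most one mean. We apply Lemma~\ref{lem:reduction} with $J=1$, $L\le n^\theta$, and $\alpha^{-s}\le n^\theta$. The success probability is at most $2n^{-2\theta}\le n^{-\theta}$.
\end{proof}

\begin{thebibliography}{DKKPP22}

\bibitem[BBV08]{BBV08}
M.-F. Balcan, A.~Blum, and S.~Vempala.
\newblock A discriminative framework for clustering via similarity functions.
\newblock In {\em STOC}, 2008.

\bibitem[CCKL25]{CCKL25}
Z.~Chen, S.~Compton, D.~Kane, and J.~Li.
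\newblock High-accuracy list-decodable mean estimation.
\newblock arXiv:2511.17822, 2025.

\bibitem[CSV17]{CSV17}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
\newblock Learning from untrusted data.
\newblock In {\em STOC}, 2017. arXiv:1611.02315.

\bibitem[DBT$^+$24]{DBT24}
D.~Dmitriev, R.-D. Buhai, S.~Tiegel, A.~Wolters, G.~Novikov, A.~Sanyal, D.~Steurer, and F.~Yang.
\newblock Robust mixture learning when outliers overwhelm small groups.
\newblock arXiv:2407.15792, 2024.

\bibitem[DD03]{DD03}
J.~Dehaene and B.~De~Moor.
\newblock Clifford group, stabilizer states, and linear and quadratic operations over GF(2).
\newblock {\em Physical Review A}, 68:042318, 2003.

\bibitem[DK23]{DK23}
I.~Diakonikolas and D.~M. Kane.
\newblock {\em Algorithmic High-Dimensional Robust Statistics}.
\newblock Cambridge University Press, 2023.

\bibitem[DKK$^+$22]{DKKPP22}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas.
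\newblock List-decodable sparse mean estimation via difference-of-pairs filtering.
\newblock In {\em NeurIPS}, 2022. arXiv:2206.05245.

\bibitem[DKS18]{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
\newblock List-decodable robust mean estimation and learning mixtures of spherical Gaussians.
\newblock In {\em STOC}, 2018. arXiv:1711.07211.

\bibitem[EHK$^+$04]{EHKPWZ04}
N.~D. Elkies, E.~W. Howe, A.~Kresch, B.~Poonen, J.~L. Wetherell, and M.~E. Zieve.
\newblock Curves of every genus with many points, II: Asymptotically good families.
\newblock {\em Duke Mathematical Journal}, 122(2), 2004. arXiv:math/0208060.

\bibitem[GNW21]{GNW21}
D.~Gross, S.~Nezami, and M.~Walter.
\newblock Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations.
\newblock {\em Communications in Mathematical Physics}, 385, 2021.

\bibitem[KB80]{KB80}
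R.~Kaas and J.~M. Buhrman.
\newblock Mean, median and mode in binomial distributions.
\newblock {\em Statistica Neerlandica}, 34(1), 1980.

\bibitem[KS17]{KS17}
P.~K. Kothari and J.~Steinhardt.
\newblock Better agnostic clustering via relaxed tensor norms.
\newblock arXiv:1711.07465, 2017.

\bibitem[Mao26]{Mao26}
S.~Mao.
\newblock Abelian Cayley high-dimensional expanders with polylogarithmic degree.
\newblock arXiv:2609.08937, 2026.

\bibitem[MS77]{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane.
\newblock {\em The Theory of Error-Correcting Codes}.
\newblock North-Holland, 1977.

\bibitem[NRS01]{NRS01}
G.~Nebe, E.~M. Rains, and N.~J.~A. Sloane.
\newblock The invariants of the Clifford groups.
\newblock {\em Designs, Codes and Cryptography}, 24(1), 2001.

\bibitem[Sti09]{Sti09}
H.~Stichtenoth.
\newblock {\em Algebraic Function Fields and Codes}.
\newblock Springer, second edition, 2009.

\bibitem[Tay92]{Tay92}
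D.~E. Taylor.
\newblock {\em The Geometry of the Classical Groups}.
\newblock Heldermann, 1992.

\bibitem[ZS22]{ZS22}
S.~Zeng and J.~Shen.
\newblock List-decodable sparse mean estimation.
\newblock In {\em NeurIPS}, 2022.

\end{thebibliography}

\end{document}
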